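\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}

\title{A Short Proof of the Tight Tail Bound at Integer Levels\\
for a Martingale with Uniformly Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time martingale whose jumps are at most $c$ in absolute
value. For non-negative integers $x$ and $y$, Kato found the largest possible
probability that its displacement after $m$ steps lies outside $(-yc,xc)$.
We give a short proof of this theorem. The average of an interpolated square
wave over a simple random walk is convex between the two levels, and it stays
convex for one full jump beyond them. This yields the bound and its tightness
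in one argument, and the explicit formula is read off from the wave.
\end{abstract}

\section{Introduction and preliminary}

A concentration inequality raises the question of how large the tail
probability can really be. We consider this question for a real martingale
$\{X_n\}_{n\in\ZZ_{\geq0}}$, with filtration
$\{\mathcal F_n\}_{n\in\ZZ_{\geq0}}$, such that
\begin{equation}\label{eq:jump}
|X_{n+1}-X_n|\leq c\quad\text{almost surely for every }n,
\end{equation}
where $c>0$ is a constant. The Azuma--Hoeffding inequality \cite{A67,H63}
states that
\[
\PP(|X_m-X_0|\geq xc)\leq 2\exp\Bigl(-\frac{x^2}{2m}\Bigr)
\qquad(x\geq0,\ m\geq1),
\]
and this estimate can be improved. The exact one-sided bound was found by
Bentkus \cite{B01} at integer levels; for real levels, see Hayes \cite{H03}
and Dzindzalieta \cite{D13}. Earlier, Heath and Kertz \cite{HK88} studied a
closely related two-sided problem, in which a player chooses the step
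variances of a mean-zero walk from $[0,1]$ in order to leave a symmetric
interval in limited time. Kato \cite{K19} obtained the exact two-sided bound
under (\ref{eq:jump}) for any pair of integer levels. This is the theorem
that we reprove.

The proof in \cite{K19} interpolates the proposed bound linearly between
integer starting points and extends it by the constant $1$ outside the
interval. In general this extension loses convexity at the two ends, so jumps
across an end need a separate estimate. The induction step has four cases,
and it relies on a convexity lemma with four cases of its own. Tightness is a
further argument, based on the boundary values and a recurrence of the
explicit formula.

We extend the same interpolant by odd reflection about its end values. It
then has no corner at either end, and one chord inequality covers every jump,
including those that overshoot. The same observation proves the convexity.
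All the inequalities become equalities for the simple random walk, so
tightness needs no second computation.

The individual tools are known. The chord inequality is the one used in
\cite{A67,H63}. Linear interpolation and the extremal role of the stopped
random walk appear in \cite{B01,K19}. Repeated reflection is the classical way
to treat a random walk between two barriers \cite{F68}, and certifying
optimality by a supermartingale is standard in gambling theory \cite{DS65}.
Our contribution is to use the reflected function as the convex majorant for
an arbitrary martingale satisfying (\ref{eq:jump}). Our comparison is with
\cite{K19}, the only earlier proof of the full statement that we know. For
\cite{B01} we rely on the account in \cite{D13}, and for \cite{H03,HK88} on
the abstracts. No result of these works is assumed below.

Section \ref{sec:main} states the theorem and reduces it to two lemmas, which
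are proved in sections \ref{sec:lem1} and \ref{sec:lem2}. Section
\ref{sec:asym} recovers the limiting form of the bound, and section
\ref{sec:concl} concludes.

\section{Main claim}\label{sec:main}

\begin{theo}[Kato \cite{K19}]\label{th:main}
Let $c>0$ and $x,y\in\ZZ_{\geq0}$. Every martingale with property
(\ref{eq:jump}) satisfies
\begin{equation}\label{eq:main}
\PP(X_m-X_0\geq xc\ \text{ or }\ X_m-X_0\leq-yc)\leq G(x,y,m)
\end{equation}
for all $m\in\ZZ_{\geq0}$. Moreover, there is one such martingale for which
equality holds for all $m$ simultaneously.

Here $G(0,0,m):=1$, and for $L:=x+y\geq1$,
\begin{equation}\label{eq:G}
\begin{split}
G(x,y,m):=\sum_{n=0}^{\lfloor m/(2L)\rfloor}
\bigl[&B(x,nL)-B(x,y+nL)\\[-1ex]
&+B(y,nL)-B(y,x+nL)\bigr],
\end{split}
\end{equation}
where
\begin{align*}
B(u,r)&:=2I_b\Bigl(\Bigl\lfloor\frac{m-u}2\Bigr\rfloor-r,\;
2\Bigl\lfloor\frac{m-u}2\Bigr\rfloor+u+2\Bigr),\\
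I_b(k,N)&:=\sum_{z=0}^{k}\frac{1+(-1)^{k-z}}{2^N}\binom Nz,
\end{align*}
and $I_b(k,N)=0$ for $k<0$.
\end{theo}

If $x=y=0$, both sides of (\ref{eq:main}) equal $1$, so we assume $L\geq1$.
Passing to $(X_n-X_0)/c$, we also assume $c=1$ and $X_0=0$.

Let $S_n$ be the simple random walk, that is, the sum of $n$ independent
uniform signs. With $\sgn0=0$, define the square wave
\begin{equation}\label{eq:w}
w(t):=1+\sgn\sin\frac{\pi(t-x)}{L}.
\end{equation}
It equals $1$ on $x+L\ZZ$, a set that contains $x$ and $-y$. On the gaps
between these points it is alternately $0$ and $2$, with value $0$ on
$(-y,x)$.

\begin{lem}\label{lem:1}
Let $\{X_n\}$ be a martingale with $X_0=0$ that satisfies (\ref{eq:jump})
with $c=1$, and put $\tau:=\inf\{n\geq0:X_n\notin(-y,x)\}$. Then
\[
\PP(\tau\leq m)\leq\EE\,w(S_m)\qquad(m\in\ZZ_{\geq0}),
\]
with equality when $\{X_n\}$ is the simple random walk.
\end{lem}

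\begin{lem}\label{lem:2}
$\EE\,w(S_m)=G(x,y,m)$ for every $m\in\ZZ_{\geq0}$.
\end{lem}

Theorem \ref{th:main} follows. Indeed, the event in (\ref{eq:main}) is
contained in $\{\tau\leq m\}$, and for the stopped walk $S_{n\wedge\tau}$,
which is a martingale with jumps at most $1$, the two events coincide for
every $m$.

\section{Proof of lemma 1}\label{sec:lem1}

Let $F_0:\mathbb R\to[0,2]$ agree with $w$ on $\ZZ$ and be affine on each
interval $[j,j+1]$, $j\in\ZZ$. Put
\[
F_k(t):=\EE\,F_0(t+S_k),\qquad J:=[-y-1,\,x+1].
\]
Each $F_k$ is again affine on every $[j,j+1]$, and for real $s,t$,
\begin{gather}
F_{k+1}(t)=\tfrac12F_k(t-1)+\tfrac12F_k(t+1),\label{eq:rec}\\
F_k(b+s)+F_k(b-s)=2\qquad(b\in\{-y,x\}).\label{eq:odd}
\end{gather}
Relation (\ref{eq:rec}) is obtained by conditioning on one step of the walk.
The symmetry (\ref{eq:odd}) holds for $w$ by (\ref{eq:w}). It passes to $F_0$
because $b$ is an integer, and then to $F_k$ because $S_k$ and $-S_k$ have the
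same law.

We claim that \emph{every $F_k$ is convex on $J$}. By (\ref{eq:odd}), the left
and right slopes of $F_k$ agree at $-y$, and they also agree at $x$. So if
$F_k$ is convex on $[-y,x]$, it is convex on $J$, and then (\ref{eq:rec})
makes $F_{k+1}$ convex on $[-y,x]$. The induction starts because on $[-y,x]$
the function $F_0$ interpolates the convex sequence $1,0,\dots,0,1$ (with no
zeros if $L=1$). This proves the claim. Since $F_k(-y)=F_k(x)=1$ by
(\ref{eq:odd}), convexity also gives
\begin{equation}\label{eq:out}
F_k\geq1\quad\text{on }J\setminus(-y,x).
\end{equation}

Now fix $m$ and consider the bounded adapted process
\[
M_n:=F_{m-(n\wedge\tau)}(X_{n\wedge\tau})\qquad(0\leq n\leq m).
\]
For $n<m$, write $D:=X_{n+1}-X_n\in[-1,1]$ and $k:=m-n-1$. On
$\{\tau\leq n\}$ we have $M_{n+1}=M_n$. On $\{\tau>n\}$ the points $X_n\pm1$
lie in $J$, so convexity gives
\begin{equation}\label{eq:chord}
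M_{n+1}=F_k(X_n+D)\leq\frac{1-D}2F_k(X_n-1)+\frac{1+D}2F_k(X_n+1).
\end{equation}
By $\EE(D\mid\mathcal F_n)=0$ and (\ref{eq:rec}), the conditional expectation
of the right side on this event is $F_{k+1}(X_n)=M_n$. Thus $\{M_n\}$ is a
supermartingale, and
\begin{equation}\label{eq:chain}
\PP(\tau\leq m)\leq\EE M_m\leq M_0=F_m(0)=\EE\,w(S_m).
\end{equation}
For the first inequality, note that $M_m\geq0$ always, while on
$\{\tau\leq m\}$ we have $X_\tau\in J\setminus(-y,x)$ and hence $M_m\geq1$ by
(\ref{eq:out}).

For the simple random walk, $D=\pm1$, so (\ref{eq:chord}) is an equality.
Also, $M_m$ is exactly the indicator of $\{\tau\leq m\}$: on this event
$X_\tau\in\{-y,x\}$, and off it $X_m$ is an integer in $(-y,x)$, where $F_0$
vanishes. So equality holds throughout (\ref{eq:chain}). \qed

\section{Proof of lemma 2}\label{sec:lem2}

We express both sides through
\[
R(a):=\PP(S_m\geq a)+\PP(S_m>a)=\EE\bigl(1+\sgn(S_m-a)\bigr).
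\]
First,
\[
w(t)=\sum_{j\geq0}(-1)^j\bigl[2+\sgn(t-x-jL)+\sgn(-t-y-jL)\bigr],
\]
with finitely many non-zero terms for each $t$. Indeed, both sides are step
functions that vanish on $(-y,x)$, change by $2(-1)^j$ as $t$ moves outward
across $x+jL$ or $-y-jL$, and equal $1$ at those points. Taking expectations
and using the symmetry of $S_m$, we get
\begin{equation}\label{eq:series}
\EE\,w(S_m)=\sum_{j\geq0}(-1)^j\bigl[R(x+jL)+R(y+jL)\bigr].
\end{equation}

Next we show that
\begin{equation}\label{eq:BR}
B(u,r)=R(u+2r)\qquad(u,r\in\ZZ_{\geq0}).
\end{equation}
For integers $k$ and $N\geq0$, Pascal's rule gives
\begin{align*}
I_b(k,N+1)&=2^{-N}\Bigl[\binom{N+1}{k}+\binom{N+1}{k-2}+\cdots\Bigr]\\
&=2^{-N}\sum_{z=0}^k\binom Nz=\PP(S_N\geq N-2k),
\end{align*}
where all four expressions vanish if $k<0$. Take
$k=\lfloor\frac{m-u}2\rfloor-r$ and $N=2\lfloor\frac{m-u}2\rfloor+u+1$, and
put $a:=u+2r$. Then $N-2k=a+1$, so $B(u,r)=2\PP(S_N>a)$. If $m-a$ is odd, then
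$N=m$ and $S_m$ cannot equal $a$, which gives (\ref{eq:BR}). If $m-a$ is even,
then $N=m+1$ and $S_m$ cannot equal $a+1$, so conditioning on the last step
gives
\[
2\PP(S_{m+1}>a)=\PP(S_m>a-1)+\PP(S_m>a+1)=R(a).
\]

By (\ref{eq:BR}), the $n$th summand of (\ref{eq:G}) is
\[
R(x+2nL)-R\bigl(y+(2n+1)L\bigr)+R(y+2nL)-R\bigl(x+(2n+1)L\bigr).
\]
This is the sum of the terms $j=2n$ and $j=2n+1$ of (\ref{eq:series}). These
terms vanish when $2nL>m$, because $R(a)=0$ for $a>m$. Hence (\ref{eq:G}) and
(\ref{eq:series}) agree. \qed

\section{Asymptotics}\label{sec:asym}

The proof of theorem \ref{th:main} is complete. We add that the simplified
bound and the limits discussed in \cite{K19} can be read from
(\ref{eq:series}).

Since $R$ is non-increasing, $G$ lies between any two consecutive partial sums
of (\ref{eq:series}). In particular,
\[
G(x,y,m)\leq R(x)+R(y)=B(x,0)+B(y,0),
\]
which gives corollary 1 of \cite{K19}. For $y>m$ the series reduces to
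$R(x)$, the one-sided bound of Bentkus.

Now fix a real $r>0$ and let $x_m:=\lfloor r\sqrt m\rfloor$. Write
$\erfc(z):=\frac2{\sqrt\pi}\int_z^\infty e^{-t^2}dt$. For each fixed
$j\geq0$, the central limit theorem gives
$R((2j+1)x_m)\to\erfc((2j+1)r/\sqrt2)$ as $m\to\infty$. So the one-sided bound
at level $x_m$ tends to $\erfc(r/\sqrt2)$, and
\[
\lim_{m\to\infty}G(x_m,x_m,m)
=2\sum_{j\geq0}(-1)^j\erfc\Bigl(\frac{(2j+1)r}{\sqrt2}\Bigr).
\]
The termwise limit is justified by the bracketing between partial sums,
since the limiting terms tend to $0$ as $j\to\infty$.

\section{Conclusion}\label{sec:concl}

At integer levels with $x+y\geq1$, the tight two-sided bound is the mean of a
square wave at the endpoint of a simple random walk. The reflection symmetry
of the wave classically computes the exit probability of that walk. It also
carries convexity one jump past each barrier, and this is enough to compare
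the walk with every martingale whose jumps are at most $1$.

\end{document}
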